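# When Is a Justification Final? The Complexity of Resets in Parity Game Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity game can be solved by a sequence of **Justify** steps. Each step chooses the moves of one node and may reset the nodes that depended on it. We ask whether a choice that has been made can still be undone, when steps may be taken in any order. Deciding whether a node of a safe justification can still be reset is PSPACE-complete, even if the game graph has no cycles other than self-loops, and resetting it can require exponentially many steps. This depends on **Justify** resetting only the dependent nodes. With the largest reset that the framework allows, every sequence can be shortened to polynomial length and the problem is NP-complete.

## 1 Introduction

In a parity game, two players, Even (0) and Odd (1), move a token forever along the edges of a finite graph. Every node carries a priority, and the parity of the highest recurring priority decides who wins. Solving the game means finding the winner of each node, together with strategies that prove it.

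These games underlie model checking and synthesis. They can be solved in quasi-polynomial time [2], and recent preprints report polynomial algorithms of high degree (see [3] and its references). Practical solvers, such as Zielonka's algorithm [12] and priority promotion [1], build partial strategies and retract parts of them when an assumption fails. Lapauw, Bruynooghe and Denecker [9,10] store these partial strategies in a *justification*. They reconstruct several solvers as orderings of one nondeterministic operation, **Justify**, which resets only the nodes that depended on the failed assumption. They also identify the largest set of nodes that it could reset instead.

Every ordering finds the same winners, but not the same strategies. We study what remains possible once some steps have been taken, and prove the following.

- Given a safe justification, it is PSPACE-complete to decide whether a given node can still be reset, and whether a given solution can still be reached. Both can take $2^{\Omega(n)}$ steps on $n$ nodes. This holds for games whose only cycles are self-loops (Theorem 2).
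- In general games, starting from the empty justification, it is NP-complete to decide whether some run resets one given node (Theorem 1). For two given nodes it is PSPACE-complete (Theorem 3).
- With the largest reset and $d$ priorities, every run can be replaced by one with the same ends and $O(d^3n^2)$ steps (Theorem 4). Deciding whether a node can still be reset is then NP-complete (Theorem 5).

Section 2 recalls justifications and states the problems. Section 3 shows how to build a prescribed justification. In Section 4 we make **Justify** evaluate quantified Boolean formulas. Section 5 treats the largest reset and discusses earlier work, and Section 6 concludes.

## 2 Justifications and runs

The notions up to Proposition 1 are those of [10]. A *parity game* $(V,E,O,Pr)$ is a finite directed graph in which every node has a successor, with an owner function $O:V\to\{0,1\}$ and a priority function $Pr:V\to\mathbb N$. We write $n$ for the number of nodes, $d$ for the number of distinct priorities, and $\bar\alpha$ for the opponent of $\alpha$. The *default winner* of $v$ is $Pr(v)\bmod 2$.

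A *direct justification* $dj$ for $\alpha$ to win $v$ consists of one outgoing edge of $v$ if $O(v)=\alpha$, and of all its outgoing edges otherwise. It *wins $v$ for $\alpha$* under a hypothesis $H:V\to\{0,1\}$ if $H=\alpha$ on its targets. Under any $H$, exactly one player wins $v$ in this sense.

A *justification* is a triple $J=(V,D,H)$ with $D\subseteq E$. A node is *justified* if it has an outgoing edge in $D$. We say that $v$ *reaches* $w$ if $D$ contains a path, possibly empty, from $v$ to $w$. The *parameters* of $v$ are the unjustified nodes that it reaches. Its *level* $jl_J(v)$ is their least priority, or $+\infty$ if there are none. The level of a direct justification is the least level of its targets.

**Definition 1 (Safe justification).** A justification is *safe* if:

1. the edges in $D$ that leave a justified node $v$ form a direct justification that wins $v$ for $H(v)$;
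2. every infinite path in $D$ is won by the hypothetical winner of its nodes;
3. $H$ gives every unjustified node its default winner;
4. $jl(v)\ge Pr(v)$ for every node $v$.

The *empty justification* is the safe justification with $D=\emptyset$. We call a safe justification without unjustified nodes a *solution*. It contains the winners of the game and winning strategies for both players.

**Definition 2 (Justify).** Let $J$ be safe and let $dj$ win $v$ for $\alpha$ under $H$. The operation **Justify**$(J,v,dj)$ makes $dj$ the direct justification of $v$ and sets $H(v)=\alpha$. It is executable in three cases, which we name as follows.

- *Extension:* $v$ is unjustified, $H(v)=\alpha$ and $jl(dj)\ge Pr(v)$.
- *Improvement:* $v$ is justified, so that $H(v)=\alpha$, and $jl(dj)>jl(v)$.
- *Flip:* $v$ is unjustified, $H(v)=\bar\alpha$ and $jl(dj)\ge Pr(v)$. In this case all justified nodes that reach $v$ are first *reset*: they become unjustified and get their default winner.

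The *level of a flip* is $jl(dj)$. It is strictly larger than $Pr(v)$, because the parameters of the targets of $dj$ have the other parity. A *run* is a finite sequence of executable steps.

**Proposition 1 ([10], Lemmas 1–3 and their proofs).** *A step preserves safety. It does not lower the level of a node that it does not reset, and an improvement raises the level of the improved node. Every run has fewer than $(n+1)^{d+1}$ steps and can be continued to a solution.*

We call a node *overturned* if its hypothetical winner is not its default winner. The following facts are immediate and are used throughout.

- An overturned node is justified, and it stays overturned until it is reset.
- If $(v,w)\in D$, then $H(v)=H(w)$ and $jl(v)\le jl(w)$.
- A node of level $+\infty$ keeps its direct justification forever.
- A node with a self-loop is never flipped if the loop is its only edge or if its default winner owns it.

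**Definition 3 (Problems).** Both problems take a game and a safe justification $J$. RESET asks, for a given node $v$, whether some run from $J$ resets $v$. REACH asks, for a given solution $J^*$, whether some run leads from $J$ to $J^*$.

A run can be guessed step by step, so both problems are in PSPACE by Savitch's theorem.

*Example 1.* Let Odd own a node $v$ of priority 1, with edges to itself and to $w$. Node $w$ has priority 3 and one edge, to a node $z$ whose only edge is a self-loop. Justify $v$ by $(v,w)$. The loop of $v$ is winning too, but it is never an improvement. If $Pr(z)=4$, then flipping $w$ resets $v$, and $v$ can take its loop. If $Pr(z)=5$, no flip is possible. The move $(v,w)$ is then final although its level is finite, and the solution that uses the loop has been lost.

## 3 Building a justification

We write $J\sqsubseteq J'$ if every node justified in $J$ has the same direct justification and the same hypothetical winner in $J'$.

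**Lemma 1.** *If $J\sqsubseteq J'$ are safe, then $jl_J(x)\le jl_{J'}(x)$ for every node $x$.*

*Proof.* Take a path in $J'$ from $x$ to a parameter $z$, and let $u$ be its first node that is unjustified in $J$. Then $jl_J(x)\le Pr(u)\le jl_{J'}(u)\le Pr(z)$. ∎

**Lemma 2.** *Let $J\sqsubseteq J'$ be safe, and let $U$ be the set of nodes justified in $J'$ but not in $J$. There is a run of $|U|$ steps from $J$ to $J'$ that resets no node. Whenever it makes a flip of level $\ell$, the nodes of $U$ justified so far have level at least $\ell$.*

*Proof.* We use induction on $|U|$ and construct the last step. If $U=\emptyset$, then $J=J'$. Otherwise, work in $J'=(V,D',H')$. Among the nodes of $U$ of least level, choose $w_0$ so that the set of nodes reaching it is smallest. Let $C$ be the set of nodes of $U$ that reach $w_0$. They also have the least level, so by the choice of $w_0$ they all reach each other. Let $w$ have the highest priority in $C$.

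*(a) Every node $x$ that reaches $w$ has $Pr(x)\le Pr(w)$.* On a path from $x$ to $w$, the first node $u$ that is unjustified in $J$ belongs to $C$. Hence $Pr(x)\le jl_J(x)\le Pr(u)\le Pr(w)$.

*(b) If $D'$ contains an edge $(x,w)$, then $w$ is not overturned.* If $x$ is justified in $J$, then $H'(w)=H'(x)=H(x)=H(w)$, which is the default winner of $w$. Otherwise $x\in C$, so $w$ lies on a cycle. By (a), the default winner of $w$ wins this cycle.

Let $J''$ arise from $J'$ by making $w$ unjustified and giving it its default winner. By (b) it satisfies conditions 1 and 2 of safety, and by (a) condition 4. So $J''$ is safe, and $J\sqsubseteq J''$.

Let $dj$ be the direct justification of $w$ in $J'$. By (b), it wins $w$ for $H'(w)$ in $J''$. Every parameter of its targets in $J''$ is either $w$ or a parameter of $w$ in $J'$, so $jl_{J''}(dj)\ge Pr(w)$. The step is therefore executable.

If this step is a flip, then $w$ has no incoming edge. Nothing is reset, no other level changes, and the level of the flip is $jl_{J'}(w)$, the least level in $U$. In either case the step yields $J'$. We append it to the run from $J$ to $J''$. ∎

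In particular, every safe justification can be reached from the empty one in at most $n$ steps. At the start, no solution is excluded.

**Theorem 1.** *Deciding whether some run from the empty justification resets a given node is NP-complete. It is NP-hard for games with three priorities.*

*Proof.* By Lemma 2, if such a run exists, there is one of at most $n+1$ steps.

For hardness we use satisfiability of CNF formulas in which every clause is purely positive or purely negative, which is NP-complete [7, problem LO2]. We may assume that both kinds of clause occur. The game is as follows, where a dash means that the owner is irrelevant.

| node | priority | owner | successors |
|---|---|---|---|
| $s$ | 2 | – | $s$ |
| each variable | 3 | – | $s$ |
| each positive clause | 1 | 0 | its variables |
| each negative clause | 1 | 1 | its variables |
| $z$ | 2 | 0 | the negative clauses |
| $y$ | 1 | 1 | $z$ and the positive clauses |
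| $v$ | 2 | 0 | $v,\ y$ |

Given a satisfying assignment, justify $s$. Then flip the true variables, the positive clauses and $y$, and justify $v$ by $(v,y)$. Justify each negative clause by an edge to a false variable. Now $z$ can be flipped, which resets $v$.

Conversely, consider the moment before a step resets $v$. Node $v$ is never flipped and does not use its loop, so $H(v)=H(y)=0$. Hence every positive clause is overturned and contains a variable with $H=0$. The flipped node is a parameter of $v$, so it has even priority and must be $z$. Hence every negative clause has $H=1$ and level at least 2. It is therefore justified and contains a variable with $H=1$. Making the variables with $H=0$ true satisfies the formula. ∎

## 4 Evaluating formulas with resets

Let $\Psi=Q_1x_1\cdots Q_kx_k\,\varphi$ be a closed quantified Boolean formula, with $k\ge1$ and $\varphi$ in disjunctive normal form. Deciding its truth is PSPACE-complete (by [7, problem LO11] and complementation). For $a\in\{0,1\}^{i}$, let $\Psi(a)$ be the formula obtained by dropping the first $i$ quantifiers and substituting $a$ for their variables.

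### 4.1 The game

The game has one *stage* for each quantifier. A stage has a clock, and registers that record, by being reset, that the clock has shown a certain time. To reset enough registers, a run must advance the clock in the intended order and evaluate the next stage on the way.

There are two *guards*. Guard $g_1$ has priority 1, is owned by Odd, and has only a self-loop. Guard $g_0$ has priority 2 and one edge, to $g_1$. All other nodes in this subsection are called *inner* nodes. Two of them are *sinks*: $z_\alpha$ has default winner $\alpha$ and only a self-loop.

A *$\beta$-test* of a nonempty set $T$ of nodes is a fresh node with successors $T$, whose owner and default winner are both $\bar\beta$. If it is overturned, then $H=\beta$ on $T$.

**Clocks.** Stage $i$, for $1\le i\le k$, has clock nodes $c_{i,1},\dots,c_{i,8}$. Node $c_{i,j}$ has default winner $\alpha=j\bmod2$ and owner $\bar\alpha$. It has edges to $g_\alpha$ and to its *suppliers*. For $i=1$, the only supplier is $z_{\bar\alpha}$. For $i>1$, the suppliers are the two nodes with default winner $\bar\alpha$ among
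$$c_{i-1,3},\quad c_{i-1,4},\quad c_{i-1,7},\quad c_{i-1,8}.$$

**Registers.** Stage $i$ has the registers $R_i=P_i\cup\{q_{i,0},q_{i,1}\}$, where $P_i=\{p_{i,1},\dots,p_{i,7}\}$. Define the family of sets
$$\mathcal A_i=\begin{cases}\{R_i\}&\text{if }Q_i=\forall,\\ \{P_i\cup\{q_{i,0}\},\ P_i\cup\{q_{i,1}\}\}&\text{if }Q_i=\exists.\end{cases}$$
Put $R_{k+1}=\emptyset$. The family $\mathcal A_{k+1}$ has one set for each disjunct of $\varphi$. This set contains $c_{h,4}$ for each literal $x_h$ of the disjunct and $c_{h,3}$ for each literal $\neg x_h$. We say that $\mathcal A_i$ *holds* if $H=1$ on some member of $\mathcal A_i$.

Each register has a *window* and a family $\mathcal T$:

| register | window | $\mathcal T$ |
|---|---|---|
| $p_{i,j}$ with $j\in\{1,5\}$ | $j$ | $\{R_{i+1}\}$ |
| $p_{i,j}$ with $j\notin\{1,5\}$ | $j$ | $\{\emptyset\}$ |
| $q_{i,b}$ | $4b+2$ | $\mathcal A_{i+1}$ |

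Let $r\in R_i$ have window $j$ and family $\mathcal T$, and put $\beta=(j+1)\bmod2$. Register $r$ has default winner 1 and one edge, to its own *trigger* $r'$. The trigger has default winner 0 and owner $\beta$. It has an edge to $g_0$ and, for every $T\in\mathcal T$, an edge to a $\beta$-test of $T\cup\{c_{i,j},c_{i,j+1}\}$. The trigger and these tests belong to stage $i$.

The *condition of $r$* is that $H=\beta$ on the successors of one of these tests. Equivalently, $c_{i,j}$ is overturned, $c_{i,j+1}$ is not, and $H=\beta$ on some $T\in\mathcal T$.

**Priorities.** Apart from the loops of the sinks, the inner nodes induce an acyclic graph. Indeed, edges lead through the registers, triggers and tests of stages $1,\dots,k$, then through the clocks of stages $k,\dots,1$, and then to the sinks. We give the inner nodes priorities of at least 3 that have the prescribed parities and increase along these edges. The game has polynomial size.

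We say that stage $h$ *shows* 0 if neither $c_{h,3}$ nor $c_{h,4}$ is overturned, and *shows* 1 if both are. If the stages show $a\in\{0,1\}^k$, then $\mathcal A_{k+1}$ holds exactly when $\Psi(a)$ is true.

### 4.2 What every run must do

A safe justification is *guarded* if $g_1$ is unjustified. Condition 4 of safety then implies that $g_0$ is unjustified as well, and that no edge of $D$ leads from an inner node to a guard.

**Lemma 3.** *Consider a step from a guarded justification $J$.*

*(i) In $J$, every justified clock node is overturned. The step resets no clock node of stage 1. It resets another clock node only if it flips one of that node's suppliers.*

*(ii) If the step changes $H(r)$ from 0 to 1 for a register $r$, then the condition of $r$ holds in $J$.*

*Proof.* (i) A direct justification of a clock node for its default winner would contain the edge to a guard. So a justified clock node is overturned, and its single edge in $D$ leads to a supplier that is not overturned. If this supplier is a clock node, it is unjustified and is the only parameter. If it is a sink, no parameter can be flipped.

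(ii) The step resets $r$. So $H(r')=0$ in $J$, and the flipped node is a parameter of $r'$.

Suppose that Even owns $r'$. Then $r'$ cannot be flipped, since $H(g_0)=0$. It is therefore justified, by an edge to an overturned 0-test.

Suppose that Odd owns $r'$. Then $r'$ is unjustified, since a direct justification for Even would contain $(r',g_0)$. So $r'$ is the flipped node, and the flip uses an edge to an overturned 1-test. ∎

**Lemma 4.** *Let $1\le i\le k$ and $a\in\{0,1\}^{i-1}$. Let $J_s,\dots,J_t$ be a run of guarded justifications such that:*

1. *$H=0$ on $R_i$ in $J_s$, and $\mathcal A_i$ holds in $J_t$;*
2. *no clock node of stage $i$ is reset;*
3. *every stage $h<i$ shows $a_h$ throughout.*

*Then $\Psi(a)$ is true. If all quantifiers are universal, then moreover $t-s\ge2^{k-i+1}$.*

*Proof.* We use downward induction on $i$ and write $c_j$ for $c_{i,j}$. By assumption 2, a node $c_j$ that is overturned stays so. By assumption 1 and Lemma 3(ii), for each $j\le7$ there is a time $t_j\in[s,t)$ at which the condition of $p_{i,j}$ holds. For $j\le 6$, node $c_{j+1}$ is overturned at $t_{j+1}$ but not at $t_j$. Hence
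$$t_1<t_2<\dots<t_7 .$$

Let $b$ be such that $H(q_{i,b})=1$ in $J_t$, and put $j=4b+1$. By Lemma 3(ii), the condition of $q_{i,b}$ holds at some time $\tau\in[s,t)$. At that time $c_{j+1}$ is overturned and $c_{j+2}$ is not, so $t_j<\tau<t_{j+2}$. Consider the interval $I_b=[t_j,\tau]$.

- For $l\le j$, node $c_l$ is overturned throughout $I_b$, since it is so at time $t_l\le t_j$.
- For $l\ge j+2$, node $c_l$ is overturned nowhere in $I_b$. For $l=j+2$ this is seen at time $\tau$, and for larger $l$ at time $t_{l-1}>\tau$.

Thus stage $i$ shows $b$ throughout $I_b$. Its only clock node that is flipped in $I_b$ is $c_{j+1}\in\{c_2,c_6\}$, which is not a supplier. Moreover, $H=0$ on $R_{i+1}$ at the start of $I_b$, and $\mathcal A_{i+1}$ holds at its end.

If $i=k$, it follows directly that $\Psi(ab)$ is true. If $i<k$, then by Lemma 3(i) no clock node of stage $i+1$ is reset in $I_b$, and $\Psi(ab)$ is true by induction.

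Since $\mathcal A_i$ holds in $J_t$, this argument applies to both values of $b$ if $Q_i=\forall$, and to at least one if $Q_i=\exists$. So $\Psi(a)$ is true. If all quantifiers are universal, then $I_0$ and $I_1$ are disjoint and each contains at least $2^{k-i}$ steps. ∎

### 4.3 What some run can do

A stage is *ready* if its registers are overturned and its other nodes are unjustified. Stage $i$ is *done for* $a\in\{0,1\}^{i-1}$ if its clock nodes and the registers $q_{i,b}$ with $\Psi(ab)$ false are overturned, and its other nodes are unjustified. In that case $\mathcal A_i$ holds exactly when $\Psi(a)$ is true.

**Lemma 5.** *Let $1\le i\le k$ and $a\in\{0,1\}^{i-1}$. Let $J$ be a guarded justification in which:*

1. *stages $i,\dots,k$ are ready;*
2. *no test is justified;*
3. *for each $h<i$, the overturned clock nodes of stage $h$ are $c_{h,1},\dots,c_{h,4a_h+2}$.*

*There is a run from $J$ that changes only stages $i,\dots,k$ and ends with stage $i$ done for $a$ and the later stages ready. At its end, each clock node of stage $i$ is justified by its edge to a sink if $i=1$, and by its edge to $c_{i-1,4a_{i-1}+3}$ or $c_{i-1,4a_{i-1}+4}$ otherwise.*

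*Proof.* We use downward induction on $i$. For $j=1,\dots,8$, perform the following round.

- (A) Flip $c_{i,j}$, using the edge named in the statement.
- (B) If $i<k$ and $j=4b+2$, perform the run for stage $i+1$ and $ab$.
- (C) For each $r\in R_i$ with window $j$ whose condition holds, flip a test that witnesses the condition. Then justify $r'$ by the edge to this test.
- (D) If $i<k$ and $j\in\{4,8\}$, flip the unjustified registers of stage $i+1$.

Each step justifies an unjustified node by edges to nodes of higher priority, so safety implies its precondition on levels. The supplier used in (A) has its default winner, since it is a sink or by assumption 3. All edges that enter stages $i,\dots,k$ from outside start in tests, which are unjustified. Hence no node outside these stages is reset.

Consider a register $r$ treated in (C). If Odd owns $r'$, the step at $r'$ is a flip and resets $r$. If Even owns $r'$, the step is an extension, after which $r$ reaches the test. In both cases $r'$ and the test reach $c_{i,j+1}$. So after (A) of the next round, $r$, $r'$ and the test are all unjustified. In particular, no test is justified after any step (A).

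Suppose that $i<k$ and that the later stages are ready at the start of round $4b+1$. This is given for $b=0$. Then the condition of $p_{i,4b+1}$ holds in that round, and the induction hypothesis applies in round $4b+2$. The flips of $c_{i,4b+3}$ and $c_{i,4b+4}$ then reset all clock nodes of stage $i+1$. The triggers of that stage are unjustified, so (D) can be performed. It resets nothing, since the only justified test is that of $p_{i,4}$, if any. Thus the later stages are ready again after round $4b+4$.

The conditions of the remaining registers $p_{i,j}$, and of all $p_{i,j}$ if $i=k$, concern only the clock and hold in round $j$. The condition of $q_{i,b}$ holds in (C) of round $4b+2$ exactly when $\Psi(ab)$ is true. For $i<k$ this is because stage $i+1$ is done for $ab$, and for $i=k$ because the stages show $ab$. So stage $i$ is done for $a$ after round 8. ∎

### 4.4 Hardness

**Theorem 2.** *RESET and REACH are PSPACE-complete, even for games whose only cycles are self-loops. For every $k$, both problems have positive instances of this kind with $O(k)$ nodes in which every witnessing run has at least $2^k$ steps.*

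*Proof.* Add to the game a 1-test of each member of $\mathcal A_1$, and treat these tests as inner nodes when assigning priorities. Add a node $v$ of priority 1, owned by Odd, with edges to itself, to $g_1$ and to the new tests. The only cycles are self-loops, and Lemmas 3–5 are unaffected.

In $J^0$, all stages are ready, $v$ is justified by $(v,g_1)$, and all other nodes are unjustified. The justification $J^1$ differs from $J^0$ in two respects: $v$ uses its loop, and the clock nodes of stage 1 are overturned by their edges to the sinks. Both justifications are safe.

We compute a solution $J^*$ from $J^1$. Visit the nodes so that each comes after its successors other than itself. If the visited node is unjustified, justify it by any direct justification that wins it for some player. Inductively, all earlier nodes have level $+\infty$, so the step is executable and the visited node gets level $+\infty$ as well. This takes at most $n$ steps, and $v$ uses its loop in $J^*$.

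Suppose that $\Psi$ is true. Apply Lemma 5 with $i=1$ to $J^0$. Now $\mathcal A_1$ holds, so one of the new tests can be flipped. Its level is at least 3, so $v$ can be improved by the edge to it. Next flip the unjustified registers of stage 1, which resets the test and $v$. Justify $v$ by its loop. We have reached $J^1$, and can continue to $J^*$.

Conversely, a run from $J^0$ that resets $v$ or reaches $J^*$ removes $(v,g_1)$ from $D$. Let the first step that does so be applied to $J_t$. Guard $g_1$ is never flipped, so this step is an improvement of $v$. If $g_1$ had been justified by then, $v$ would have level $+\infty$. Hence the run is guarded up to $J_t$. The loop is not an improvement, so the step uses an edge to an overturned test, and $\mathcal A_1$ holds in $J_t$. By Lemma 3(i), Lemma 4 applies with $i=1$. So $\Psi$ is true.

For the last claim, take $\Psi=\forall x_1\cdots\forall x_k\,(x_1\lor\neg x_1)$. Lemma 4 gives $t\ge2^k$. ∎

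The proof also shows that it is PSPACE-complete to decide whether a direct justification is *final*, that is, changed by no run. Note that $J^0$ lies within $n$ steps of the empty justification and within $n$ steps of some solution.

The starting justification need not be part of the input: one additional reset can force the required starting conditions.

**Theorem 3.** *Given a parity game and two nodes, it is PSPACE-complete to decide whether some run from the empty justification resets both.*

*Proof.* Membership follows as for RESET. For hardness, extend the game of Section 4.1 by the following inner nodes:

- a node $e$ with default winner 0 and one edge, to $z_1$;
- a 0-test $y$ of $R_1\cup\{e\}$;
- for each $T\in\mathcal A_1$, a 1-test of $T\cup\{e\}$.

Give $g_1$ an edge to each of these 1-tests. Add a node $u$ of priority 0, owned by Even, with edges to itself and to $y$. The two nodes are $u$ and $g_1$. Lemmas 3–5 remain valid, as they concern only justifications in which $g_1$ is unjustified.

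Suppose that $\Psi$ is true. Flip all registers, flip $y$, and justify $u$ by $(u,y)$. Then flip $e$, which resets $y$ and $u$. Apply Lemma 5 with $i=1$, flip one of the new 1-tests, and justify $g_1$ by the edge to it. Flipping $p_{1,1}$ now resets $g_1$.

Conversely, let a run reset both nodes. Neither is ever flipped, and neither can be reset after taking its loop. So at some time $s$, node $u$ uses $(u,y)$, and $H=0$ on $R_1\cup\{e\}$. Let the first step that justifies $g_1$ be applied to $J_t$. It uses an edge to an overturned 1-test, so $\mathcal A_1$ holds and $H(e)=1$ in $J_t$. Node $e$ is never reset, hence $s<t$. The run $J_s,\dots,J_t$ is guarded, and $\Psi$ is true by Lemmas 3(i) and 4. ∎

## 5 The largest reset

As observed in [10], a flip of level $\ell$ may reset as much as the set of all nodes of level below $\ell$. We now show that the construction of Section 4 has no counterpart for this variant.

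Let $J|_\ell$ arise from a safe $J$ by resetting all justified nodes of level below $\ell$. A node of level at least $\ell$ reaches only such nodes. So these nodes keep their levels, and $J|_\ell$ is safe.

**Definition 4 (Coarse run).** A *coarse run* consists of extensions, improvements and coarse flips. A *coarse flip* of $v$ by $dj$ has the precondition of a flip and yields **Justify**$(J|_{jl(dj)},v,dj)$.

The statements of Proposition 1 on safety and levels carry over to coarse steps. Let $\mu(J)$ be the least level of a justified node of $J$, or $+\infty$ if there is none. It takes at most $d+1$ values. After a coarse flip of level $\ell$, we have $\mu=\ell$.

**Lemma 6.** *If $J\sqsubseteq J'$ are safe, then a coarse run of at most $(d+1)n$ steps leads from $J$ to $J'$.*

*Proof.* Follow the run of Lemma 2 with coarse flips, until it ends in $J'$ or a flip, of level $\ell$ say, resets a node $x$. By Lemma 2 we have $x\notin U$, so $x$ is justified in $J$. By Lemma 1, $\mu(J)\le jl_J(x)<\ell$. The result $K$ of this flip is safe and satisfies $K\sqsubseteq J'$ and $\mu(K)>\mu(J)$. Start again from $K$. There are at most $d$ restarts, and each attempt takes at most $n$ steps. ∎

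**Theorem 4.** *If a coarse run leads from a safe justification $J$ to $J'$, then so does a coarse run of $O(d^3n^2)$ steps.*

*Proof.* Let $J=J_0,\dots,J_t=J'$ be the given run. We construct safe justifications $L_j\sqsubseteq J_j$, each reachable from the previous one, starting with $L_0=J_0$. If $L_j\sqsubseteq J_{j+1}$, put $L_{j+1}=L_j$. Otherwise the step from $J_j$ resets or improves a node $x$ that is justified in $L_j$.

*(a) A flip of level $\ell$ resets $x$.* Go from $L_j$ to $J_j$ by Lemma 6 and perform the flip, so that $L_{j+1}=J_{j+1}$. By Lemma 1,
$$\mu(L_j)\le jl_{L_j}(x)\le jl_{J_j}(x)<\ell=\mu(L_{j+1}).$$

*(b) The step improves $x$.* Put $m=\mu(L_j)$. By Lemma 1 we have $L_j\sqsubseteq J_j|_m$, so Lemma 6 takes us to $J_j|_m$. In $J_j$, node $x$ and the targets of its new direct justification have level at least $m$. Hence the same improvement is executable in $J_j|_m$. Let $L_{j+1}$ be its result. Then $L_{j+1}\sqsubseteq J_{j+1}$ and $\mu(L_{j+1})\ge m$, and every node justified in $L_j$ is justified in $L_{j+1}$.

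Since $\mu(L_j)$ never decreases, case (a) occurs at most $d$ times. Consider a period without case (a). Once case (b) has occurred for $x$, this node stays justified in the $L_j$ for the rest of the period. The given run therefore does not reset it, as that would be case (a). So its level in the given run never decreases, and it increases at each improvement. Hence case (b) occurs at most $dn$ times in each of the at most $d+1$ periods.

Each occurrence of either case costs at most $(d+1)n+1$ steps. A last application of Lemma 6 leads from $L_t$ to $J'$. ∎

**Theorem 5.** *For coarse runs, REACH and the problem of Theorem 3 are in NP, and RESET is NP-complete.*

*Proof.* For membership, apply Theorem 4 to the parts of a witnessing run that are delimited by the required resets. For hardness, take a CNF formula with at least one clause and no empty clause, and build the following game.

| node | priority | owner | successors |
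|---|---|---|---|
| $z$ | 4 | – | $z$ |
| $y$ | 2 | – | $z$ |
| $v$ | 0 | – | $z$ |
| $b$ | 0 | 0 | $b,\ y$ |
| $u_\lambda$, for each literal $\lambda$ | 0 | 0 | $z,\ w_\lambda$ |
| $w_\lambda$, for each literal $\lambda$ | 0 | 1 | $u_\lambda,\ b$ |
| each variable $x$ | 0 | 0 | $u_x,\ u_{\neg x}$ |
| each clause | 0 | 0 | $u_\lambda$ for its literals $\lambda$ |
| $f$ | 3 | 1 | all variables |
| $f'$ | 5 | 1 | all clauses |

Start with $D=\{(v,z),(b,y)\}$ and default winners, and ask whether $v$ can be reset. Only $f$ and $f'$ can ever be flipped. A flip of $f$ has level 4 or $+\infty$, and a flip of $f'$ has level $+\infty$.

Given a satisfying assignment, justify $u_\lambda$ by $(u_\lambda,z)$ for each false literal $\lambda$, and each variable by the edge to its false literal. Flip $f$, which resets $b$, and justify $b$ by its loop. For each true literal $\lambda$, justify $u_\lambda$ by $(u_\lambda,w_\lambda)$ and then justify $w_\lambda$. These nodes now have level $+\infty$. Justify each clause by a true literal and flip $f'$. This resets $v$.

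Conversely, take a run whose last step is the first reset of $v$. Node $z$ stays unjustified, so the last step is the first flip of level $+\infty$. As long as $b$ uses $(b,y)$, every $u_\lambda$ has level at most 4, and no such flip is possible. The loop of $b$ is never an improvement, so $b$ was reset earlier.

The first reset of $b$ is caused by a flip of $f$ of level 4, at a time when $jl(b)=2$. At that time each variable has a literal $\lambda$ with $jl(u_\lambda)\ge4$, and this $u_\lambda$ must use its edge to $z$. Call such literals *blocked*. After the flip, $f$ and the blocked nodes $u_\lambda$ have level 4, so they are not reset before the last step. A blocked $u_\lambda$ cannot be improved either, because $jl(w_\lambda)\le jl(u_\lambda)$.

Hence the last step flips $f'$, and every clause contains a literal that is not blocked. No two unblocked literals are complementary, so the formula is satisfiable. ∎

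**Discussion.** Theorem 2 is not a lower bound for solving parity games, since its games are solved by a single backward pass. It also makes no claim about the three particular orderings of [10]. It differs from lower bounds such as van Dijk's [4], which concern specific solvers, in that it holds for every choice of nodes and direct justifications but prescribes the target. An unbounded number of priorities is needed unless NP = PSPACE: by Proposition 1 and Theorem 1, RESET is NP-complete for games with at most $d$ priorities, for each fixed $d\ge3$.

The closest result on parity games that we know is due to Fearnley and Savani [5]. They prove that it is PSPACE-complete to predict the switches and the final strategy of all-switches strategy improvement. There, a deterministic rule supplies the order of events. Here the game has to enforce that order against all schedules.

The closest work in method comes from planning. Jonsson, Jonsson and Lööw [8] prove that plan existence is PSPACE-complete for acyclic causal graphs. The general idea of ordering events in an acyclic system, by limiting how often some variables can change while other variables demand these changes, comes from that line of work; see also [6]. Planning operators may have arbitrary preconditions. A direct justification can only require that nodes are won by one and the same player, and it is lost when one of them changes winner. The guards, windows and triggers serve to overcome these restrictions.

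For monotone Boolean networks, Melliti, Regnault, Richard and Sené [11] show that a prescribed fixed point can be exponentially far away, although some fixed point is always near. Theorem 2 exhibits the same contrast for justifications, on game graphs that have only self-loops as cycles.

## 6 Conclusion

We asked when a choice recorded in a justification is final. From the empty justification, every solution is $n$ steps away. After linearly many steps, it can already be PSPACE-hard to tell whether a node can still be reset or a solution can still be reached.

The two reset policies of [10] differ sharply in this respect. A coarse flip erases everything below its level, which makes every run equivalent to a short one. The minimal reset keeps independent work at all levels, and this retained work suffices to evaluate quantified Boolean formulas.

Questions that remain open include: (i) the complexity of RESET for two priorities, (ii) the complexity of REACH for coarse runs, for which we prove only membership in NP, and (iii) whether hardness persists when nodes are selected as in one of the three algorithms of [10].
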